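# A Sharp Threshold at Width Five for the Deep Galerkin Method for the 3D Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep Galerkin Method (DGM) solves the general Stokes equations by minimizing a least-squares objective over neural networks. We ask how narrow the networks may be. We consider separate tanh networks for velocity and pressure, with unrestricted depth and weights, on a $C^2$ domain or a convex polygon or polyhedron. The divergence is penalized in $L^q$, $1<q<\infty$, and the usual objective has $q=2$. In two dimensions, the least width that reaches the infimum of the objective for all data is exactly four. In three dimensions, width five suffices if and only if $q\le2$, and for $q>2$ the least width is exactly six. We also construct a smooth no-slip flow for which networks of width five drive the usual objective to zero. Along every such sequence the velocity fails to converge uniformly, and the pressure blows up in every $L^q$ with $q>2$. For the usual objective in three dimensions, width three fails and width four is left open.

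**Keywords:** general Stokes equations; Deep Galerkin Method; minimum width; convergence; Legendrian curves.

## 1. Introduction

Neural networks offer a mesh-free way to solve partial differential equations. The DGM [2] and physics-informed networks [3] both minimize the residuals of the equation and of the boundary condition. Li, Yue, Zhang and Duan [1] applied this approach to the general Stokes equations. Their Theorem 3.1 states that the objective can be made arbitrarily small. Their Theorem 3.2 treats divergence-free minimizing sequences. It asserts convergence in $L^2\times H^{-1}$, and uniform convergence for bounded equicontinuous sequences. This analysis leaves the width unrestricted, whereas their experiments mostly keep it fixed and add layers.

Deep narrow networks have been studied extensively as function approximators. For maps $\mathbb R^d\to\mathbb R^m$, ReLU networks of width $d+m$ are dense in the uniform norm [4], and width $d$ is not enough [4, 5]. General activations are treated in [6], and $L^p$ norms in [7]. Hwang related the minimum width to an embedding problem and showed that uniform approximation of planar maps needs width four [8]. Continuously differentiable targets are considered in [9]. Recently, Chu and Weinkove [10] connected the minimum width with immersions of real projective spaces.

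These results do not decide the question for the Stokes objective. It contains second derivatives, so approximation in $L^p$ does not make it small. It also fails to control the uniform norm, because the pressure can absorb the momentum residual of any gradient field.

In this paper, we use this last property to show that width five suffices in three dimensions, although uniform approximation of incompressible flows needs width six. The gain is lost as soon as the divergence is measured in $L^q$ with $q>2$, so the objective of [1] lies exactly at the threshold. In two dimensions there is no gain.

The upper bound combines removal of singularities in the style of Gromov and Eliashberg [11] with the finger moves of geometric topology. The new point is that a finger move can be performed by a gradient field once the double curve has been made Legendrian. The lower bound starts from an immersed projective space. The resulting obstruction in the uniform norm belongs to the circle of ideas in [8, 10], and we do not claim it as new. We realize it by an incompressible flow. We then use a parity count of van Kampen type [12] to extend it to $W^{1,q}$ for all $q>d-1$, including exponents for which convergence need not be uniform.

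Section 2 gives the setting and two preliminary lemmas. Section 3 proves the upper bound and the obstruction. Section 4 constructs the flows and states the thresholds, and Section 5 concludes.

## 2. Methodology

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $B$ be a closed ball about the origin containing $\overline\Omega$. For $\alpha\ge0$, $\nu>0$, $f\in L^2(\Omega)^d$ and $g\in L^2(\partial\Omega)^d$, consider
$$
\alpha u-\nu\Delta u+\nabla p=f,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1}
$$
We write $\|\cdot\|_k$ for the $H^k$ norm. Put $\mathcal G[U,P]=\alpha U-\nu\Delta U+\nabla P-f$, and for $1<q<\infty$ define
$$
J_q(U,P)=\|\mathcal G[U,P]\|_0^2+\|\nabla\cdot U\|_{L^q(\Omega)}^2+\|U-g\|_{0,\partial\Omega}^2 .
$$
The objective of [1] is equivalent to $J_2$ when its sampling densities are bounded above and away from zero.

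The lower bounds use the following regularity property.

**(R)** For $g=0$ and every $f\in L^2$, problem (1) has a solution with $\|u\|_2+\|p\|_1\le C\|f\|_0$.

It holds on $C^2$ domains [14], convex polygons [15] and convex polyhedra [16].

Let $\mathcal N_w^m$ be the set of fully connected tanh networks $\mathbb R^d\to\mathbb R^m$ with an affine output layer, any depth, and at most $w$ neurons in each hidden layer. A *pair of width $w$* is an element of $\mathcal N_w^d\times\mathcal N_w^1$.

We call $w$ *sufficient for $J_q$* if, for all $f$ and $g$, the infimum of $J_q$ over pairs of width $w$ equals its infimum over all pairs smooth on $\mathbb R^d$. The latter infimum is zero if (1) has a smooth solution. For $q\le6$, a solution in $H^2\times H^1$ is enough.

The first lemma is a $C^2$ version, for tanh, of the reduction in [8]. Its Lie bracket argument is familiar from control theory; compare [17]. We write $\Pi$ for the projection onto the first $m$ coordinates.

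**Lemma 2.1.** *Let $w\ge\max(d,m)$. Then $\mathcal N_w^m$ has the same closure in $C^2(B)$ as the set of maps $\Pi\circ F$, where $F:B\to\mathbb R^w$ is a smooth embedding.*

*Proof.* Given a network, pad its layers to width $w$ and perturb all weight matrices to full rank. Completing the output matrix to an invertible one exhibits the perturbed network as $\Pi\circ F$.

Conversely, let $\mathcal S$ consist of the maps, defined on open subsets of $\mathbb R^w$, that are $C^\infty_{\rm loc}$ limits of networks $\mathbb R^w\to\mathbb R^w$ of width $w$. This family is closed under composition and limits. Let $\mathfrak g$ be the set of smooth vector fields whose flow maps all belong to $\mathcal S$.

If $\Psi_\epsilon\in\mathcal S$ and $\Psi_\epsilon=\mathrm{id}+\epsilon X+o(\epsilon)$ in $C^\infty_{\rm loc}$, then the Euler products $(\Psi_{t/n})^n$ converge to the time-$t$ flow of $X$. Applying this to products and commutators of flows shows that $\mathfrak g$ is a Lie algebra. It is also closed under limits. Now
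$$
\frac{\tanh(b_i+\epsilon y_i)-\tanh b_i}{\epsilon\tanh' b_i}=y_i-\epsilon\tanh(b_i)\,y_i^2+O(\epsilon^2).
$$
Hence $\mathcal S$ contains the affine maps, and $\mathfrak g$ contains the affine fields and each $y_i^2\partial_i$. Moreover, $\mathfrak g$ is invariant under linear changes of variables. The identities
$$
[y_2^2\partial_2,y_2^k\partial_1]=ky_2^{k+1}\partial_1,\qquad [y_2^k\partial_1,y_1^2\partial_1]=2y_1y_2^k\partial_1,
$$
$$
[y_2^k\partial_1,y_1y_2\partial_2]=y_2^{k+1}\partial_2-ky_1y_2^k\partial_1
$$
give $y_2^k\partial_1,\ y_2^k\partial_2\in\mathfrak g$ for all $k$. Thus $\mathfrak g$ contains every field $(a\cdot y)^kb$, hence all polynomial fields, and hence all smooth fields.

An embedding $F$ is isotopic to an affine embedding through $F(0)+(F(tx)-F(0))/t$. By isotopy extension, $F$ is an affine map followed by the flow of a time-dependent field. That flow is a limit of compositions of autonomous flows, so it lies in $\mathcal S$. ∎

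The embeddings $(U(x),x)$ and $(P(x),x)$ show that width $2d$ is sufficient for every $J_q$, and that the pressure never needs more than width $d+1$.

**Lemma 2.2.** *Assume (R), and let $(u,p)$ be a smooth solution of (1). If $d=3$, assume $q\ge2$. For open sets $\Omega''\Subset\Omega'\Subset\Omega$, for $1<r\le6$ and for all smooth $(U,P)$,*
$$
\|U-u\|_0+\|\nabla(P-p-\nu\nabla\cdot U)\|_{0,\Omega'}\le CJ_q^{1/2}, \tag{2}
$$
$$
\|U-u\|_{W^{1,r}(\Omega'')}\le C\big(J_q^{1/2}+\|\nabla\cdot U\|_{L^r(\Omega')}\big). \tag{3}
$$

*Proof.* Put $e=U-u$ and $\mathcal G=\mathcal G[U,P]$. Let $(v,\lambda)$ solve (1) with force $e$ and zero boundary values. Integration by parts gives
$$
\|e\|_0^2=(\mathcal G,v)-(\nabla\cdot U,\lambda)+\int_{\partial\Omega}e\cdot(\lambda\mathbf n-\nu\partial_{\mathbf n}v).
$$
Property (R), the trace theorem and the embedding $H^1\subset L^{q'}$ yield $\|e\|_0\le CJ_q^{1/2}$.

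The vorticity $\omega=\operatorname{curl}e$ satisfies $\nu\Delta\omega=\operatorname{curl}(\alpha e-\mathcal G)$. Interior regularity gives $\|\omega\|_{1,\Omega'}\le CJ_q^{1/2}$. Estimate (2) now follows from
$$
\nabla(P-p-\nu\nabla\cdot U)=\mathcal G-\alpha e-\nu\operatorname{curl}\omega .
$$
Estimate (3) is the interior Calderón–Zygmund estimate for $\Delta e=\nabla(\nabla\cdot U)-\operatorname{curl}\omega$, together with $H^1\subset L^6$. ∎

## 3. Convergence

By Lemma 2.1, the question is whether a velocity field, after a change that the objective barely sees, can be completed to an embedding by $d-1$ further functions. Below, "general position" refers to the jet and multijet transversality theorems [19].

### 3.1. Convergence of the objective function

Let $d=3$, and write maps into $\mathbb R^5$ as $F=(U,h)$ with $h\in\mathbb R^2$. We call a compactly supported change of $F$ *cheap* if it changes $U$ by
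$$
e_0+\nabla\phi,\qquad e_0,\phi\in C_c^\infty,
$$
where $\|e_0\|_2+\|\phi\|_2$ can be made as small as we wish. No smallness is required of the change in $h$.

For small $\delta$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\delta^2]$, vanishes on $[\delta,\infty)$, and satisfies $|r\chi'|+|r^2\chi''|\le C/|\log\delta|$. Let $\zeta(x)$ and $\Lambda(x,t)$ be a vector and a matrix function, both bounded in $C^2$. Suppose that $\Lambda(x,0)=0$ and $\operatorname{vol}\{|\zeta|<r\}\le Cr^2$ for small $r$. Then
$$
\big\|\Lambda\big(x,\chi(|\zeta|)\big)\,\zeta\big\|_2\to0\qquad(\delta\to0). \tag{4}
$$
Indeed, the derivatives of order at most two are bounded by
$$
C\mathbf 1_{\{|\zeta|<\delta\}}+\frac{C}{|\zeta||\log\delta|}\mathbf 1_{\{\delta^2<|\zeta|<\delta\}},
$$
whose square has integral $O(1/|\log\delta|)$.

Call $F:\mathbb R^3\to\mathbb R^5$ *regular* if it is a self-transverse immersion without triple points and equals an injective linear map outside a compact set. Such a map is proper. Its double set
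$$
\Sigma(F)=\{x:\ F(x)=F(x^*)\text{ for some }x^*\ne x\}
$$
is a finite union of disjoint embedded circles. The *partner map* $x\mapsto x^*$ is a smooth free involution of $\Sigma=\Sigma(F)$.

**Lemma 3.1.** *Let $u$ be smooth and equal to $(x_3,0,0)$ outside a compact set. A cheap change turns $(u,x_1,x_2)$ into a regular map.*

*Proof.* Put $z=(\partial_3u_1,\partial_3u_2)$. By general position, we may assume that $0$ is a regular value of $z$ and that $\partial_3z\neq0$ on the compact curve $\{z=0\}$. Add $K\chi(|z|)\,z\cdot\partial_3z$ to $u_3$. For fixed $K$ this is cheap by (4).

On $\{z=0\}$, the derivative $\partial_3u_3$ increases by $K|\partial_3z|^2$, so it becomes positive for large $K$. The new field satisfies $\partial_3U\ne0$ everywhere, and $(U,x_1,x_2)$ is an immersion. A further small perturbation makes it self-transverse. It also removes triple points, because $3\cdot3<2\cdot5$. ∎

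**Lemma 3.2.** *Let $F$ be regular and injective on a compact embedded arc $A$. A cheap change, which preserves regularity and all partner pairs, makes $U$ an embedding on a neighbourhood of $A$.*

*Proof.* We only compose $F$ with compactly supported diffeomorphisms of $\mathbb R^5$. Extend $A$ slightly. After a small such diffeomorphism, $U$ embeds the extended arc.

Take normal coordinates $(s,\zeta)$, $\zeta\in\mathbb R^4$, around the image of the extended arc under $F$. The range of $dF$ and the kernel of $\Pi$ project to two-dimensional planes $E_1(s)$ and $E_0(s)$ in $\mathbb R^4$. The matrix $\nabla U$ is invertible at the corresponding point exactly when $E_1(s)\cap E_0(s)=0$.

Choose a smooth family $R(s,t)\in SO(4)$, equal to the identity for $t=0$ and near the ends of the extended arc, such that $R(s,1)E_1(s)=E_0(s)^\perp$ along $A$. The map
$$
(s,\zeta)\mapsto\big(s,R(s,\chi(|\zeta|))\zeta\big)
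$$
rotates each normal sphere, so it is a diffeomorphism.

Since $F$ is a proper immersion, the preimage of the $r$-neighbourhood of the image arc has volume $O(r^2)$. The change is therefore cheap by (4). Afterwards $U$ is injective on $A$ and a local diffeomorphism along $A$, so it embeds a neighbourhood of $A$. ∎

The next lemma is the main step. It moves the double set over a large distance at small cost. We use the Legendrian approximation theorem [13, Theorem 3.3.1]: every parametrized knot in a contact 3-manifold can be uniformly approximated by knots that are everywhere tangent to the contact planes.

**Lemma 3.3.** *Let $F$ be regular. Let $U$ embed an open set $O$ for which $\Sigma\cap O$ is one open arc. Let $\tau$ be the time-one map of a vector field compactly supported in $O$, and let $\epsilon>0$. A cheap change produces a regular map $F'$ with $F'=F$ on $O$, and a diffeomorphism $j:\Sigma(F)\to\Sigma(F')$, such that*

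- *$j$ commutes with the partner maps;*
- *$j$ maps $\Sigma(F)\cap O$ onto $\Sigma(F')\cap O$;*
- *$|j-\tau|<\epsilon$.*

*Proof.* Put $Y=U(O)$ and transport $\tau$ to $Y$ by $U|_O$. Split the flow into short steps, and change one coordinate at a time. This factors the transported map into finitely many maps
$$
y\mapsto y+b(y)e_i,\qquad b\in C_c^\infty(Y),\quad|\nabla b|\le\tfrac12 . \tag{5}
$$
The conclusion of the lemma can be iterated. It therefore suffices to treat one map (5), say with $i=1$.

The sheet $F(O)$ is the graph of a function $k:Y\to\mathbb R^2$. The set $O$ is open and closed in $U^{-1}(Y)$. On $O'=U^{-1}(Y)\setminus O$ put $z=h-k\circ U$. We describe changes of $F$ through the pair $(U,z)$.

By self-transversality, $0$ is a regular value of $z$. Its zero set $\Gamma$ is the arc of partners of $\Sigma\cap O$, and $U$ embeds $\Gamma$ properly in $Y$. Near $\Gamma$ we use coordinates $(s,z)$, and we call the curves $z=\text{const}$ *fibres*.

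We shall use the following observation.

(∗) Let $K\subset Y$ be compact. Since $F$ is proper, a sufficiently long and thin compact tube $V=\{s\in I,\ |z|\le\delta_0\}$ contains every point of $O'$ with $U\in K$ and $|z|\le\delta_0$. Also, $(U,z)$ embeds $V$. Suppose we change $(U,z)$ on a compact subset of the interior of $V$, with old and new values in $K\times\{|z|\le\delta_0\}$. A changed point can then collide only with points of $V$ or $O$. So, if $(U,z)$ still embeds $V$ and $0$ is still a regular value of $z$, the new map is regular. Only the partner pairs between $O$ and $\{z=0\}$ are affected. When $z$ is unchanged, it is enough that $U$ embeds each fibre.

*Step 1: making $U$ an embedding on the tube.* Choose a compact subarc $\Gamma_1\subset\Gamma$ containing $\Gamma\cap U^{-1}(\operatorname{supp}b)$ in its interior. Let $K\subset Y$ be a compact neighbourhood of $\operatorname{supp}b\cup U(\Gamma_1)$, and take $I$ as in (∗).

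Choose a compactly supported $3\times2$ matrix function $L(s)$ such that $(\partial_sU,\ \partial_zU+L)$ is invertible for $s\in I$, $z=0$. Add $\chi(|z|)L(s)z$ to $U$. This is cheap by (4). On each fibre the change is $O(\delta)$ in $C^1$, so (∗) applies with a larger compact set and tube. The values of $U$ on $\Gamma$ are unchanged. After decreasing $\delta_0$, we may thus use (∗) for $K$ with a tube $V$ on which $U$ itself is an embedding.

*Step 2: making the double curve Legendrian.* Put $\beta=b\circ U$ and $v(x)=(1,0,\kappa x_2)$. For $\kappa=0$, the maps
$$
U_t=U+t\beta v,\qquad 0\le t\le1,
$$
embed $V$ and send a neighbourhood of $\Gamma_1$ into the interior of $K$. Fix a small $\kappa>0$ for which this remains true. The planes $v^\perp=\ker(dx_1+\kappa x_2\,dx_3)$ form a contact structure.

Let $N\subset V$ be a thin closed tube over $\Gamma_1$, so that $\beta$ vanishes near its two end discs. Apply Legendrian approximation to the circle of $\Sigma$ containing $\Gamma$. Keep the approximation over the middle of $\Gamma_1$, and join it to $\Gamma$ near the end discs by arcs in general position. We obtain an embedded arc $\Gamma'$ with three properties:

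- it agrees with $\Gamma$ outside a compact subset of the interior of $N$;
- as a parametrized curve, it is uniformly as close to $\Gamma$ as we wish;
- the field $\beta v$ is normal to $\Gamma'$ at every point.

There is a smooth function $z'$, equal to $z$ outside $N$ and near $\partial N$, with $|z'|\le\delta_0$ on $N$ and with regular zero set $\Gamma'$. To see this, note that restriction
$$
H^1(N\setminus\Gamma';\mathbb Z)\to H^1(\partial N\setminus\Gamma';\mathbb Z)
$$
is an isomorphism of cohomology groups, both being generated by linking with $\Gamma'$. Hence $z/|z|$ extends from a neighbourhood of $\partial N$ to a map $N\setminus\Gamma'\to S^1$. The extension has degree one on meridians, so near $\Gamma'$ we may take it to be the angle of a tubular coordinate system. Multiplying by a suitable modulus gives $z'$.

Replace $z$ by $z'$. Since $U$ embeds $V$, observation (∗) applies. This change costs nothing, because $U$ is untouched.

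*Step 3: pushing by a gradient.* Drop the primes, and let $(s,z)$ be coordinates near the new arc $\Gamma$. As $\beta v$ is normal to $\Gamma$, we can write $\beta v=\sum_ia_i(s)\nabla z_i$ on $\Gamma$, with $a$ smooth and compactly supported. Put
$$
\phi=\chi(|z|)\,a(s)\cdot z,\qquad U'=U+\nabla\phi .
$$
By (4), $\|\phi\|_2\to0$, so the change is cheap. We have
$$
\nabla\phi=\chi\sum_ia_i\nabla z_i+\chi\,(a'\cdot z)\nabla s+\chi'\,(a\cdot z)\sum_i\frac{z_i}{|z|}\nabla z_i .
$$
Fix a fibre with $|z|\le\delta$. The number $t=\chi(|z|)$ is constant on it. In the $C^1$ norm with respect to $s$, the first term differs from $t\,\beta v|_\Gamma$ by $O(\delta)$. The second term is $O(\delta)$, and the third is $O(1/|\log\delta|)$.

Thus $U'$ on this fibre is $C^1$-close to $U_t|_\Gamma$, uniformly in the fibre. The curves $U_t|_{\Gamma\cap V}$ form a compact family of embeddings. So for small $\delta$ every fibre is embedded, and (∗) applies.

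On the new arc $U'=U+\beta v$, which is within $O(\kappa)$ of $U$ followed by (5). Define $j$ on the old arc $\Gamma$ by the parametrization from Step 2. On $\Sigma\cap O$ put $j(x)=(U|_O)^{-1}\big(U'(j(x^*))\big)$, and elsewhere let $j$ be the identity. This map has the required properties. ∎

**Theorem 3.1.** *Let $d=3$, and let $(u,p)$ be any smooth pair. There are pairs $(U^n,P^n)$ of width five such that*
$$
\|U^n-u\|_1+\|P^n-p\|_0+\|\mathcal G[U^n,P^n]-\mathcal G[u,p]\|_0\to0 .
$$
*In particular, on every bounded Lipschitz domain, width five is sufficient for $J_q$ when $q\le2$.*

*Proof.* Modify $u$ outside $B$ and apply Lemma 3.1 to obtain a regular map $F$. The set $F(\Sigma)$ is a finite union of circles. Call a circle *harmless* if each of its points has a preimage outside $B$. By compactness, this property survives small displacements of $\Sigma$. Lemmas 3.2 and 3.3 preserve the number of circles. So it suffices to make one circle $c$ harmless while moving the preimages of the others arbitrarily little.

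Choose $x\in\Sigma$ with $F(x)\in c$. Join $x$ to a point outside $B$ by an arc that meets $\Sigma$ only at $x$. By Lemma 3.2, we may assume that $U$ embeds a neighbourhood $O$ of this arc. Delete from $O$ all of $\Sigma$ except a short open arc about $x$. Lemma 3.3, with $\tau(x)\notin B$, moves $x$ outside $B$. Do the same for its partner. Now some point of $c$ has both preimages outside $B$.

Remove a short open arc about this point from $c$. The remaining compact arc has two disjoint lifts $A$ and $A^*$. Parametrize $A$ by $[0,1]$. For some $\eta>0$, both $A(s)$ and $A(s)^*$ lie outside $B$ when $s\le\eta$ or $s\ge1-\eta$.

By Lemma 3.2, we may assume that $U$ embeds a neighbourhood $O$ of $A$ meeting $\Sigma$ in one open arc. Choose a vector field compactly supported in $O$, tangent to $A$ and zero on $\Sigma\setminus A$, whose time-one map satisfies
$$
\tau\big(A[0,1-\eta]\big)\subset A[0,\eta].
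$$
Every pair $(\tau(A(s)),A(s)^*)$ has a member outside $B$. Hence Lemma 3.3 makes $c$ harmless.

After finitely many cheap changes all circles are harmless, so $F|_B$ is an embedding. On $B$ we have $U=u+e_0+\nabla\phi$, with $\|e_0\|_2+\|\phi\|_2$ arbitrarily small. Set $P=p+\nu\Delta\phi-\alpha\phi$. Then
$$
\mathcal G[U,P]-\mathcal G[u,p]=\alpha e_0-\nu\Delta e_0 ,
$$
so all three norms in the statement are small. Lemma 2.1 replaces $U$ and $P$ by networks of widths five and four. The last assertion follows from the trace theorem. ∎

### 3.2. Limits to the convergence of the neural network

Let $d\in\{2,3\}$. A *double shell* of a smooth field $u$ is a smoothly embedded copy $M\subset\Omega$ of $S^{d-1}\times[-1,1]$, with coordinates $(\xi,t)$, on which
$$
\det\nabla u\ne0,\qquad u\circ\iota=u,\qquad\text{where }\ \iota(\xi,t)=(-\xi,(-1)^dt).
$$
The following lemma requires closeness to $u$ only on the faces of a grid. Inside the cells, $U$ is arbitrary.

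**Lemma 3.4.** *Let $M$ be a double shell of $u$, and let $\ell,\epsilon>0$ be sufficiently small. Let $\mathcal K$ be the union of the $(d-1)$-faces of any cubical grid of mesh $\ell$. If $F=(U,h):M\to\mathbb R^d\times\mathbb R^{d-1}$ is smooth and $|U-u|<\epsilon$ on $\mathcal K\cap M$, then $F$ is not injective.*

*Proof.* Let $\varrho$ be the product metric on $M$. Fix $\delta\in(0,1/4)$ and $c>0$ such that
$$
|u(x)-u(x')|\ge c\,\varrho(x',\iota x)\quad\text{on }\ W=\{(x,x')\in M^2:\ \varrho(x',\iota x)\le\delta\}. \tag{6}
$$
The set $W$ misses the diagonal and is invariant under exchanging $x$ and $x'$. We take $\ell$ and $\epsilon$ small relative to these constants. Put
$$
T(x,x')=t(x)+(-1)^dt(x').
$$
The exchange multiplies $T$ by $(-1)^d$, and $T(x,\iota x)=2t(x)$.

Suppose that $F$ is injective. Cutting off $U-u$ away from $\mathcal K$ gives a map $\tilde F=(\tilde U,h)$ that equals $F$ on $\mathcal K\cap M$ and satisfies $|\tilde U-u|<\epsilon$ on all of $M$. Let
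$$
Z=\{(x,x')\in W:\ \tilde F(x)=\tilde F(x')\},\qquad Z_0=Z\cap\{|T|\le1\}.
$$
By (6), $\varrho(x',\iota x)\le2\epsilon/c$ on $Z$. Hence $Z_0$ lies in the interior of $W$.

Perturb $\tilde F$ very slightly into general position. Then $Z_0$ is a compact curve with boundary in $\{|T|=1\}$. It crosses $\{T=0\}$ and the codimension-one cells of the product grid transversally, at distinct points. It misses the cells of higher codimension.

*First count.* The number of unordered pairs in $Z\cap\{T=0\}$ is odd. Indeed, these are the zeros of $(\tilde F(x)-\tilde F(x'),T)$, which is a section of a rank $2d$ bundle over the quotient of $W$ by the exchange. Deform $\tilde F$ linearly to $(u,\xi_1,\dots,\xi_{d-1})$. By (6), the zeros stay away from the boundary of $W$, so their parity is preserved. The final section vanishes only when $x'=\iota x$, $t(x)=0$ and $\xi(x)=\pm e_d$. This is one unordered pair, and it is a nondegenerate zero.

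For each closed cube $\sigma\subset M$, choose a value $t_\sigma$ of $t$ on $\sigma$, with all $|t_\sigma|$ distinct. Define the step function $\hat T=t_\sigma+(-1)^dt_{\sigma'}$ on $\sigma\times\sigma'$. Then $\hat T=T+O(\ell)$ along $Z_0$. The product $T\hat T$ is invariant under the exchange and positive at the ends of $Z_0$. It therefore changes sign an even number of times on the quotient curve. Consequently, *$\hat T$ changes sign at an odd number of unordered pairs.*

*Second count.* At each such pair, exactly one point lies in the interior of a cube $\sigma$, and the other lies on a face. Assign the pair to $\sigma$. If $\sigma$ receives a pair, then $t_\sigma=O(\ell+\epsilon)$, so $Z\cap(\sigma\times M)\subset Z_0$.

For such a cube, let $\mathcal Q_\sigma$ be the set of cubes $\sigma'$ within distance $\delta/2$ of $\iota\sigma$ for which $t_\sigma+(-1)^dt_{\sigma'}>0$. Each has $\sigma\times\sigma'\subset W$ and is therefore disjoint from $\sigma$. A face crossing changes the sign of $\hat T$ exactly when one of the two adjacent cubes belongs to $\mathcal Q_\sigma$ and the other does not. So the number of pairs assigned to $\sigma$ is congruent modulo 2 to
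$$
\sum_{\sigma'\in\mathcal Q_\sigma}\#\big(Z\cap(\sigma\times\partial\sigma')\big).
$$

Every term is even. The $(2d-1)$-manifold $\sigma\times\partial\sigma'$ has boundary $\partial\sigma\times\partial\sigma'\subset\mathcal K\times\mathcal K$. On this boundary, $\tilde F(x)-\tilde F(x')$ is as close as we wish to $F(x)-F(x')$. The latter map has no zero on $\sigma\times\partial\sigma'$, because $F$ is injective. Both maps therefore have degree zero modulo 2 about the origin.

Summing over $\sigma$ contradicts the first count. ∎

**Theorem 3.2.** *Let $u$ have a double shell $M$, and let $\Omega''\Subset\Omega$ be an open neighbourhood of $M$. Then $u$ has positive distance from $\mathcal N_{2d-1}^d$ in $L^\infty(\Omega'')$, and in $W^{1,r}(\Omega'')$ for every $r>d-1$. If (R) holds and $(u,p)$ is a smooth solution of (1), then for every $q>d-1$ the infimum of $J_q$ over pairs of width $2d-1$ is positive.*

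*Proof.* Suppose that $U^n\to u$ in one of these norms. By Lemma 2.1, we may assume that $U^n=\Pi\circ F^n$, where $F^n$ embeds $B$ in $\mathbb R^{2d-1}$. Uniform convergence contradicts Lemma 3.4 at once.

In the case of $W^{1,r}$, fix a small mesh $\ell$. By Fubini's theorem, there are a subsequence and a translate of the grid such that $U^n\to u$ in $W^{1,r}$ on each face meeting $M$. The faces have dimension $d-1<r$, so Morrey's inequality gives uniform convergence on them. This again contradicts Lemma 3.4.

The last assertion follows from (3) with $r=\min(q,6)$. ∎

## 4. Examples

We now exhibit flows with a double shell. Throughout this section $\Omega$ satisfies (R). For a divergence-free field $u\in C_c^\infty(\Omega)^d$ we take $p=0$, $f=\alpha u-\nu\Delta u$ and $g=0$.

### 4.1. The general Stokes equations in 2D

**Theorem 4.1.** *For $d=2$ and every $1<q<\infty$, the least width sufficient for $J_q$ is four.*

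*Proof.* Width four is sufficient by Lemma 2.1. Assume that $0\in\Omega$. Cutting off a stream function gives a divergence-free field $u\in C_c^\infty(\Omega)^2$ equal to $(x_1^2-x_2^2,\,-2x_1x_2)$ near the origin. A small annulus about the origin is a double shell, so Theorem 3.2 excludes width three. ∎

### 4.2. The general Stokes equations in 3D

**Lemma 4.1.** *Every ball in $\mathbb R^3$ supports a smooth divergence-free field with a double shell.*

*Proof.* It is enough to construct one compactly supported example and rescale it. Let $S\subset\mathbb R^3$ be a smooth embedded sphere with outer normal $\mathbf n$, containing a flat disc $D$ on which $\mathbf n=e_3$.

By Boy's theorem [18], there is an immersion $\bar b:\mathbb{RP}^2\to\mathbb R^3$. We may assume that it maps a small disc onto a planar disc about the origin, with normal $\mathbf m_0$. By Sard's theorem, after a generic rotation the height $\bar b_3$ has finitely many critical points, and $\mathbf n=\pm\mathbf m_0$ at finitely many points of $S$. In particular $\mathbf m_0\ne\pm e_3$, so $\bar b_3$ takes both signs.

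Let $b:S\to\mathbb R^3$ be the composition of a diffeomorphism $S\to S^2$, the double covering and $\bar b$. Choose the diffeomorphism so that a neighbourhood of $\overline{S\setminus D}$ is sent into the planar disc, very near the origin. Let $\mathbf m$ be a unit normal field of $b$. The set
$$
E=\{x\in S:\ \mathbf m(x)=\pm\mathbf n(x)\}
$$
is finite. We adjust the diffeomorphism twice.

First, near each point of $E$ one of the two normals is constant. So a reparametrization supported near that point and fixing it does not change $E$. At that point $db$ is an automorphism of the tangent plane, and its trace is the surface divergence $\operatorname{div}_Sb$. The derivative of the reparametrization can be any matrix of positive determinant, so the trace can be given either sign. We arrange that
$$
(\mathbf m\cdot\mathbf n)\operatorname{div}_Sb<0\quad\text{on }E. \tag{7}
$$

Second, the flux $\int_Sb\cdot\mathbf n$ equals $\int_Db_3$ up to an error that we have made as small as we wish. Isotopies compactly supported in the interior of $D\setminus E$ preserve $E$ and (7). They can carry almost all the area of $D$ close to a maximum of $b_3$, or close to a minimum. By the intermediate value theorem, we may assume that the flux is zero.

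There is a smooth field $a:S\to\mathbb R^3$ with
$$
a\cdot\mathbf n=-\operatorname{div}_Sb,\qquad a\cdot\mathbf m>0.
$$
These conditions are locally solvable off $E$ by linear independence, and near $E$ by (7). They are convex, so a partition of unity gives $a$.

Put $u_0(x+s\mathbf n)=b(x)+s\,a(x)$. On $S$ this field has zero divergence and invertible gradient. Solve the ordinary differential equation $\nabla\cdot(\gamma\mathbf n)=-\nabla\cdot u_0$ along the normals, with $\gamma=0$ on $S$. Then $\gamma=O(s^2)$. So $u=u_0+\gamma\mathbf n$ is a divergence-free local diffeomorphism near $S$, equal to $b$ on $S$. Its flux vanishes, so it is a curl near $S$. Cutting off the potential makes it compactly supported.

Finally, identify $S$ with $S^2$ by the adjusted diffeomorphism. Then $b(-\xi)=b(\xi)$. Since the antipodal map reverses orientation, $\mathbf m(-\xi)=-\mathbf m(\xi)$. For small $\eta$, the map $(\xi,t)\mapsto b(\xi)+\eta t\,\mathbf m(\xi)$ lifts through $u$ to an embedding of $S^2\times[-1,1]$ around $S$. Its image is a double shell. ∎

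**Theorem 4.2.** *Let $d=3$. Width five is sufficient for $J_q$ if and only if $q\le2$. For $q>2$ the least sufficient width is six. Moreover, there is a smooth compactly supported flow $u$, with $p=0$, that has the following properties.*

1. *Some sequence of pairs of width five satisfies $J_2\to0$, $U^n\to u$ in $H^1$, and $P^n\to0$ in $L^2$.*
2. *No sequence in $\mathcal N_5^3$ converges uniformly to $u$.*
3. *Every sequence of pairs of width five with $J_2\to0$ satisfies, for every $q>2$,*
$$
\|\nabla\cdot U^n\|_{L^q(\Omega)}\to\infty,\qquad \inf_{c\in\mathbb R}\|P^n-c\|_{L^q(\Omega)}\to\infty .
$$
4. *The infimum of $J_2$ over pairs of width three is positive.*

*Proof.* Take $u$ from Lemma 4.1, supported in a ball $\Omega'\Subset\Omega$. The thresholds and assertions 1 and 2 follow from Lemma 2.1 and Theorems 3.1 and 3.2.

For assertion 3 we may assume $q\le6$. Suppose that $\nabla\cdot U^n$ is bounded in $L^q(\Omega')$ along a subsequence. It tends to zero in $L^2$, hence in $L^r(\Omega')$ for $2<r<q$. By (3), $U^n\to u$ in $W^{1,r}$ near the double shell, contrary to Theorem 3.2. So $\|\nabla\cdot U^n\|_{L^q(\Omega')}\to\infty$, while the mean of $\nabla\cdot U^n$ over $\Omega'$ tends to zero. By (2), $P^n-\nu\nabla\cdot U^n\to0$ in $L^6(\Omega')$ modulo constants. This gives the claim for the pressure.

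For assertion 4, Lemma 2.1 shows that the Jacobian of a network in $\mathcal N_3^3$ does not change sign on $B$. If $J_2\to0$, then (3) gives $\nabla U^n\to\nabla u$ almost everywhere along a subsequence. Thus $\det\nabla u$ does not change sign. This is impossible, because it has integral zero and is nonzero on the double shell. ∎

For this flow, no minimizing sequence of width five is divergence-free, and none is bounded and equicontinuous. So at this width neither of these two hypotheses of [1, Theorem 3.2] can be met, although the objective tends to zero.

Theorems 3.1 and 3.2 and Lemma 4.1 also give a statement independent of the equations. For $1<q<\infty$, tanh networks of width five are dense in $W^{1,q}(\Omega;\mathbb R^3)$ if and only if $q\le2$.

### 4.3. The driven cavity flow

The positive result covers the discontinuous cavity data used in [1]. Let $\Omega=(0,1)^3$ and $f=0$, with $g=e_1$ on the lid $\{x_3=1\}$ and $g=0$ on the other faces. Take $\theta\in C_c^\infty((0,1)^2)$ close to $1$ in $L^2$, and put $\psi=\theta(x_1,x_2)\,x_3^2(x_3-1)$.

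The field $(\partial_3\psi,0,-\partial_1\psi)$ is divergence-free, and its trace is close to $g$ in $L^2(\partial\Omega)$. By (R), the flow with this trace lies in $H^2\times H^1$. Hence the infimum of $J_2$ over smooth pairs is zero. By Theorem 3.1, so is its infimum over pairs of width five.

## 5. Conclusions

The convergence of the objective function in [1] persists for tanh networks of fixed width four in two dimensions and fixed width five in three dimensions. On $C^2$ domains and convex polygons or polyhedra, the planar width is optimal, and the spatial result is optimal in the exponent of the divergence penalty. At width five, the objective can tend to zero while uniform convergence is impossible.

We have not decided whether width four is sufficient for $J_2$ in three dimensions, so the least sufficient width there is four or five. The results concern the exact objective. They give no bound on the depth, and no guarantee for sampled objectives or for training.
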